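# The Range of SmoothHess: Prescribing ReLU Network Feature Interactions via a Poincaré Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

SmoothHess (Torop et al., 2023) explains a ReLU network on $d$ features by the Hessian of its Gaussian smoothing, at a cost of order $d^2$ in memory and in time per sample. To see how far this cost can be reduced, we determine which matrices the method can return. If the network is $L_i$-Lipschitz in feature $i$, Bessel's inequality bounds a weighted Euclidean norm of row $i$ by $L_i$. For diagonal smoothing covariances we prove a dimension-free converse: every symmetric matrix obeying these bounds is exactly the SmoothHess of a ReLU network, of unrestricted size, that is $42L_i$-Lipschitz in each feature $i$. For general covariances the best factor is $\Theta(\sqrt{\log d})$.

Now take covariance $\sigma^2I$, all $L_i\le L$, and entrywise error $\varepsilon L/\sigma$, with $\varepsilon$ below an absolute constant. We deduce that storing SmoothHess takes $\Theta\big(d\log\binom{d+K}{K}\big)$ bits in the worst case, where $K=\lceil\varepsilon^{-2}\rceil$. Quadratic cost is therefore unavoidable exactly when $\varepsilon=O(d^{-1/2})$. Above this threshold we give an estimator whose gradient calls are optimal, and whose remaining work matches the storage bound, both up to logarithmic factors.

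## 1 Introduction

Explanations of a neural network often report which pairs of features act together. Mixed second derivatives are the usual measure, but those of a ReLU network vanish almost everywhere. Torop et al. [1] resolve this by convolving the network with a Gaussian before differentiating. They call the resulting matrix *SmoothHess* and estimate it by averaging outer products of perturbations and gradients.

The limitation they identify is cost. Each outer product has $d^2$ entries, about $10^{10}$ for an ImageNet input, and they leave cheaper approximations as an open problem. How much can be saved depends on how much structure SmoothHess is forced to have.

One constraint is easy to find. If the output changes at rate at most $L_i$ with feature $i$, then the interactions involving that feature have a bounded sum of squares. It is less clear whether there are others. The obvious function with Hessian $H$ is the quadratic $\frac12x^THx$, whose partial derivatives are unbounded. Clipping them one at a time generally produces a vector field that is not a gradient. Restricting to a likely region where all of them are small costs a factor $\sqrt{\log d}$.

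We show that, under independent noise, the easy constraint is the only one up to a universal constant. This supplies enough examples to determine the worst-case storage cost. The paper makes four **contributions**:

- For diagonal covariances, we construct a ReLU network with any prescribed SmoothGrad and SmoothHess. Its Lipschitz constants in all $d$ features are simultaneously within a factor 42 of the smallest possible. The construction extends to derivatives of every fixed order (Theorem 1).
- For general covariances, we show that the best factor is $\Theta(\sqrt{\log d})$ (Theorem 2).
- For isotropic noise, bounded per-feature Lipschitz constants and small entrywise error $\varepsilon$, we determine the storage cost of SmoothHess up to a constant factor (Theorem 3).
- In the same setting, we estimate SmoothHess with $\tilde O(\varepsilon^{-2})$ gradient calls and $\tilde O(d\varepsilon^{-2})$ further operations, with no sparsity assumption (Theorem 4). Once $d$ exceeds a fixed power of $\log(1/\varepsilon)$, every method needs $\Omega(\varepsilon^{-2}\log d)$ calls (Theorem 5).

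As in the sample complexity theorem of [1], networks may have any finite size.

Sec. 2 reviews earlier work and Sec. 3 fixes notation. Sec. 4 describes the attainable matrices, Sec. 5 derives the cost bounds, and Sec. 6 lists open questions. Full proofs are in the appendices.

## 2 Related Work

**Smoothed Derivatives:** SmoothGrad [2] averages gradients over Gaussian perturbations, and SmoothHess [1] is its second-order counterpart. Stein-type Hessian estimators also appear in zeroth-order optimization [3, 4]. These works concern estimation. We know of no earlier description of the matrices that can occur under per-feature Lipschitz bounds.

**Subquadratic Interaction Search:** Tyagi et al. [5] recover sparse Hessian rows of smooth additive models by compressed sensing. Yang et al. [6] use sketched matrix products for sparse quadratic regression. SPEX [7] combines hashing with error-correcting codes to recover sparse Walsh expansions over feature masks. Our estimator adapts the same family of tools, namely the Goldreich–Levin algorithm [8] and CountSketch [9], to Gaussian gradient samples.

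**Functions with Prescribed Coefficients:** Building bounded functions from square-summable Fourier data is a classical problem [10, 11]. Bourgain and Brezis [12] solve a related problem with a differential constraint. We borrow the method common to this literature of solving approximately and iterating on the residual. Here that method controls only an average of the $d$ Lipschitz constants, and a further argument is needed to control each one.

**Constrained Poincaré Inequalities:** Ferreira Pinto [13] and Fei and Ferreira Pinto [14, Theorem 1.10] bound the $L^2$ distance to monotone functions by the negative part of the gradient, on the solid and Boolean cubes respectively. Our Lemma 3 is a two-sided variant of the latter inequality. We prove it by penalization, as in the theory of variational inequalities [15], together with a Bochner-type sign argument in the spirit of their heat-flow analysis.

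## 3 Technical Preliminary

**ReLU Networks and Sensitivities:** A ReLU network is a finite composition of affine maps and coordinatewise ReLUs, with scalar output. These functions are closed under linear combinations, minima and absolute values. The *sensitivity* of $f:\mathbb R^d\to\mathbb R$ to feature $i$ is
$$L_i(f)=\sup_{x\in\mathbb R^d,\;t\ne0}\frac{|f(x+te_i)-f(x)|}{|t|}.$$
Suppose $|\phi(x)-\phi(y)|\le\sum_i\ell_i|x_i-y_i|$ on a nonempty set $\Omega$. Then McShane's formula [16]
$$\bar\phi(x)=\inf_{y\in\Omega}\Big\{\phi(y)+\sum_i\ell_i|x_i-y_i|\Big\}\tag{1}$$
extends $\phi$ to $\mathbb R^d$ with $L_i(\bar\phi)\le\ell_i$. If $\Omega$ is finite, $\bar\phi$ is a ReLU network.

**SmoothGrad and SmoothHess:** Translate the point being explained to the origin. Let $\delta\sim\mathcal N(0,\Sigma)$, with $\Sigma$ positive definite and density $q_\Sigma$, and put $h_f(x)=\mathbb Ef(x+\delta)$. SmoothGrad and SmoothHess are $G(f)=\nabla h_f(0)$ and $H(f)=\nabla^2h_f(0)$.

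**Lemma 1** (Torop et al. [1, Proposition 1]). *For Lipschitz $f$, $\ \mathbb E[\nabla f(\delta)\,\delta^T]=H(f)\Sigma$.*

**Polynomial Projections:** Write $\|\cdot\|$ for the norm of $L^2(q_\Sigma)$ and $|\cdot|$ for the Euclidean norm. Let $\Pi_k$ be the orthogonal projection onto polynomials of degree at most $k$. The functions $\partial^\alpha q_\Sigma/q_\Sigma$ with $|\alpha|\le k$ form a basis of this space. Hence $\Pi_kf$ is the unique polynomial of degree at most $k$ whose smoothing agrees with $h_f$ to order $k$ at the origin. In particular,
$$\Pi_2f=\mathbb Ef+G(f)^Tx+\tfrac12\big(x^TH(f)x-\operatorname{tr}H(f)\Sigma\big).$$
Smoothing commutes with differentiation. So, when $f$ is a Lipschitz function plus a polynomial,
$$\partial_i\Pi_kf=\Pi_{k-1}\partial_if.\tag{2}$$
For a polynomial $p$, define $s_i(p)=\|\partial_ip\|$ and $s(p)=(s_1(p),\dots,s_d(p))$. Since projections are contractions, Eq. (2) gives the following constraint.

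**Lemma 2** (Bessel bound). *For Lipschitz $f$, $\ s_i(\Pi_kf)\le L_i(f)$. In particular, with $G=G(f)$ and $H=H(f)$,*
$$s_i(G,H):=\big(G_i^2+(H\Sigma H)_{ii}\big)^{1/2}\le L_i(f).$$

## 4 The Range of SmoothHess

**Independent Noise:** Our main result reverses Lemma 2 for all features at once.

**Theorem 1.** *Let $\Sigma$ be diagonal.*

*(a) For every $G\in\mathbb R^d$ and every symmetric $H\in\mathbb R^{d\times d}$, there is a ReLU network $f$ with $G(f)=G$, $H(f)=H$ and*
$$L_i(f)\le42\Big(G_i^2+\sum_j\Sigma_{jj}H_{ij}^2\Big)^{1/2}\qquad\text{for all }i.$$

*(b) For every $k\ge1$ and every polynomial $p$ of degree at most $k$, there is a ReLU network $f$ with $\Pi_kf=p$ and $L_i(f)\le(2k^23^k+1)\,s_i(p)$ for all $i$.*

There is no condition on the rank, spectrum or sign pattern of $H$, and its rows may have very different norms.

The proof starts from a Poincaré inequality for sensitivity constraints. For $\Sigma=I$, a polynomial $p$ and any $\ell_1,\dots,\ell_d\ge0$, some $f$ with $L_i(f)\le\ell_i$ for all $i$ satisfies
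$$\|p-f\|^2\le\sum_i\mathbb E\big(|\partial_ip|-\ell_i\big)_+^2.\tag{3}$$
Iterating Eq. (3) realizes $p$ exactly, but may exceed the bound on a small weighted fraction of the features. We average those features out and prune the rest, until each surviving feature has a fixed share of its interactions among the survivors. The sensitivity spent on a survivor is then at most a constant times the decrease in $s_i$. Repeating on the remainder gives a telescoping sum. The proof is in App. A.

**Correlated Noise:** SmoothHess also allows non-diagonal covariances. For these, no dimension-free constant exists.

**Theorem 2.** *(a) There is an absolute constant $C$ such that, for every positive definite $\Sigma$, every $G$ and every symmetric $H$, some ReLU network $f$ has $G(f)=G$, $H(f)=H$ and $L_i(f)\le C\sqrt{\log(2d)}\;s_i(G,H)$ for all $i$.*

*(b) For every $d\ge3$ there are a positive definite $\Sigma$ and a symmetric $H$, with $s_i(0,H)=1$ for all $i$, such that every Lipschitz $f$ with $H(f)=H$ has*
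$$\max_iL_i(f)\ge\tfrac13\sqrt{\lfloor\log_3d\rfloor}.$$

The example smooths heavily outside a subspace of dimension about $\log d$. On that subspace the $d$ coordinate constraints combine into a Euclidean constraint on the gradient, which limits the trace of the Hessian. The proof is in App. B.

## 5 The Cost of SmoothHess

### 5.1 Setup

Let $d\ge2$ and $\Sigma=\sigma^2I$, as in the experiments of [1]. Let $\mathcal F$ be the class of ReLU networks with $L_i(f)\le L$ for all $i$. Call $\hat H$ *$\varepsilon$-accurate* for $f$ if
$$\max_{i,j}|\hat H_{ij}-H_{ij}(f)|\le\varepsilon L/\sigma .$$
By Lemma 2, no entry exceeds $L/\sigma$ in magnitude. This criterion suits a user who wants to read or rank individual interactions. By rescaling we take $L=\sigma=1$.

### 5.2 Results

**Storage:** Let $b(d,\varepsilon)$ be the least $b$ for which some fixed map from $\{0,1\}^b$ to matrices has, for every $f\in\mathcal F$, an $\varepsilon$-accurate matrix in its image. This covers sparse, low-rank and all other formats.

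**Theorem 3.** *For $0<\varepsilon\le1/126$ and $K=\lceil\varepsilon^{-2}\rceil$, with absolute implied constants,*
$$b(d,\varepsilon)\asymp d\log\binom{d+K}{K}\asymp\begin{cases}d\,\varepsilon^{-2}\log(2\varepsilon^2d),&\varepsilon\ge d^{-1/2},\\[2pt] d^2\log\big(2/(\varepsilon^2d)\big),&\varepsilon\le d^{-1/2}.\end{cases}$$

The upper bound rounds each row. The lower bound uses Theorem 1 to turn a packing of matrices into networks in $\mathcal F$. See App. C.

**Top Eigenvectors:** Torop et al. suggest computing only the leading eigenvectors. Theorem 1 shows that this can discard the only strong interaction. Let $d-2$ be a power of two, and let $M$ be the symmetric orthogonal Hadamard matrix of that order. Some $f\in\mathcal F$ has
$$H(f)=\frac1{42}\left(M\oplus\begin{pmatrix}0&1/2\\1/2&0\end{pmatrix}\right).$$
The last two features interact with strength $1/84$, and every other interaction is $O(d^{-1/2})$. Yet keeping the $d-2$ eigenvalues of largest magnitude assigns that pair the value zero.

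**Time:** Correlating the perturbations with one another lets us replace the outer products by fast Walsh–Hadamard transforms. We count arithmetic operations and scalar random draws at unit cost.

**Theorem 4.** *Let $\Sigma=I$, let $f$ be Lipschitz, and let $\varepsilon,\gamma\in(0,1/2]$. There is an algorithm that makes*
$$n=O\big(\varepsilon^{-2}\log(1/\varepsilon)\,\log d\,\log(d/\gamma)\big)$$
*nonadaptive gradient calls and $O(nd\log\frac1{\varepsilon\gamma})$ further operations. It lists the nonzero entries of a matrix $\hat H$ such that, with probability at least $1-\gamma$,*
$$|\hat H_{ij}-H_{ij}(f)|\le\varepsilon L_i(f)\qquad\text{for all }i,j.$$

The algorithm does not need to know the $L_i(f)$. Each query point is marginally standard Gaussian, so the same calls give an unbiased estimate of SmoothGrad. For $d^{-1/2}\le\varepsilon\le1/126$, the operation count matches the output size required by Theorem 3 up to logarithmic factors. See App. D.

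**Gradient Calls:** Let a call return $f(x)$ and the backpropagated gradient, with the convention $\mathrm{ReLU}'(0)=0$.

**Theorem 5.** *There are absolute constants $c,C>0$ with the following property. If $0<\varepsilon\le1/300$ and $d\ge C\log^6(1/\varepsilon)$, then every adaptive randomized algorithm that is $\varepsilon$-accurate with probability at least $1/2$ for each $f\in\mathcal F$ makes at least $c\,\varepsilon^{-2}\log d$ calls in the worst case.*

The proof is in App. E. The estimator of [1] attains this bound. Each of its entries averages independent variables dominated by $(|\delta_i|+|\delta_j|)/2$, so a sub-Gaussian tail bound and a union bound apply. In this regime its number of calls can be improved only by a constant factor, while Theorem 4 makes the remaining work nearly linear in $d$ for a polylogarithmic factor more calls.

## 6 Conclusion and Future Work

Under independent Gaussian noise, per-feature Lipschitz bounds constrain SmoothHess only through its row norms, up to a universal constant. Correlated noise can change that constant to order $\sqrt{\log d}$. For isotropic noise and entrywise error, the resulting examples place the threshold for quadratic cost at $\varepsilon\asymp d^{-1/2}$.

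**Limitations:** We do not bound the size of the networks in Theorem 1, so Theorem 3 does not exclude better compression for small or trained networks. Whether polynomial size suffices is open. The constant 42 is not optimized. The upper bounds in Sec. 5 concern entrywise error, which is weaker than the spectral error studied in [1]. We do not know whether $O(\varepsilon^{-2}\log d)$ calls and nearly linear time can be achieved together.

## A Proof of Theorem 1

### A.1 Preliminary

For $u:\{\pm1\}^n\to\mathbb R$, let $D_ju(\xi)=\frac12\big(u(\xi^{j\to1})-u(\xi^{j\to-1})\big)$. Expectations on the cube are uniform.

**Lemma 3.** *For every $u$ and all $a_1,\dots,a_n\ge0$, there is $v$ with $|D_jv|\le a_j$ everywhere for all $j$, and*
$$\mathbb E(u-v)^2\le R:=\sum_j\mathbb E(|D_ju|-a_j)_+^2.$$

*Proof.* Let $\rho_j(t)=\operatorname{sign}(t)(|t|-a_j)_+$. This function is nondecreasing, and $(\rho_j^2)'=2\rho_j$. For $M>0$, let $v=v_M$ minimize
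$$\mathbb E(u-v)^2+M\sum_j\mathbb E\rho_j(D_jv)^2,$$
and put $w_j=M\rho_j(D_jv)$. Since $w_j$ does not depend on $\xi_j$, we have $\mathbb E[w_jD_j\phi]=\mathbb E[\xi_jw_j\phi]$ for every $\phi$. The optimality condition is therefore
$$u-v=\sum_j\xi_jw_j.\tag{4}$$

For $j\ne l$, averaging over $\xi_j$ and $\xi_l$ gives $\mathbb E[\xi_j\xi_lw_jw_l]=\mathbb E[D_lw_j\cdot D_jw_l]$. Because $\rho_j$ and $\rho_l$ are nondecreasing, both factors are pointwise nonnegative multiples of $D_jD_lv$. Their product is nonnegative, so squaring Eq. (4) yields
$$\sum_j\mathbb Ew_j^2\le\mathbb E(u-v)^2.\tag{5}$$

Next, $w_jD_jv\ge a_j|w_j|$ pointwise. By Eq. (4), Cauchy–Schwarz and Eq. (5),
$$\mathbb E(u-v)^2=\sum_j\mathbb E\big[w_j(D_ju-D_jv)\big]\le\sum_j\mathbb E\big[|w_j|(|D_ju|-a_j)_+\big]\le\sqrt{R\;\mathbb E(u-v)^2}.$$
Thus $\mathbb E(u-v_M)^2\le R$, and Eq. (5) gives $\sum_j\mathbb E\rho_j(D_jv_M)^2\le R/M^2$. Any limit point of $v_M$ as $M\to\infty$ has the required properties. ∎

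**Lemma 4.** *Let $\Sigma=I$, let $p$ be a polynomial and let $\ell_1,\dots,\ell_d\ge0$. Some $f$ with $L_i(f)\le\ell_i$ for all $i$ satisfies Eq. (3).*

*Proof.* On $\{\pm1\}^{d\times m}$ put $X_i=m^{-1/2}\sum_{t\le m}\xi_{it}$. Apply Lemma 3 with $u=p(X)$ and $a_{it}=\ell_i/\sqrt m$, and call the resulting bound $R_m$.

Take $v$ to be the closest function to $u$ that meets the constraints. It is unique by convexity, so it is invariant under permutations of $\xi_{i1},\dots,\xi_{im}$ for each $i$. Hence $v=f_m(X)$ for a function $f_m$ on the grid of values of $X$. A grid step in direction $i$ has length $2/\sqrt m$ and changes $f_m$ by at most $2\ell_i/\sqrt m$. By Eq. (1), $f_m$ extends to $\mathbb R^d$ with $L_i(f_m)\le\ell_i$.

The quantity $\sqrt m\,D_{it}u$ is the average of $\partial_ip$ over a segment of length $2/\sqrt m$ ending at $X$. It therefore differs from $\partial_ip(X)$ by at most $C_pm^{-1/2}(1+|X|)^{\deg p}$. Each moment of $X$ is bounded uniformly in $m$. By the central limit theorem, $R_m$ converges to the right side of Eq. (3).

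It follows that $\mathbb Ef_m(X)^2$ is bounded, and hence so is $f_m(0)$. By Arzelà–Ascoli, a subsequence of $f_m$ converges locally uniformly to some $f$ with $L_i(f)\le\ell_i$. The $f_m$ share a linear growth bound, so $\mathbb E(p-f_m)^2(X)\to\|p-f\|^2$ along this subsequence. ∎

**Lemma 5.** *Let $\Sigma$ be any positive definite matrix, $F$ a Lipschitz function and $\eta>0$. Some ReLU network $f$ has $\Pi_kf=\Pi_kF$ and $L_i(f)\le(1+\eta)L_i(F)$ for all $i$.*

*Proof.* By Eq. (2), if a Lipschitz function does not depend on $x_i$, neither does its projection. We may therefore discard the coordinates with $L_i(F)=0$ and work with the Gaussian marginal on the others. So assume that all $L_i(F)>0$.

Let $F_m$ be given by Eq. (1), with $\phi=F$, $\ell_i=L_i(F)$ and $\Omega$ the first $m$ points of a dense sequence. These are ReLU networks with $L_i(F_m)\le L_i(F)$. They decrease pointwise to $F$, and so converge in $L^2$ by dominated convergence.

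Since Lipschitz functions are dense in $L^2$, so are ReLU networks. Their projections thus form a dense subspace of the finite-dimensional range of $\Pi_k$, which must be the whole range. Fix networks $g_1,\dots,g_N$ whose projections form a basis, and write $\Pi_k(F-F_m)=\sum_ja_{mj}\Pi_kg_j$. Then $a_{mj}\to0$, so $f=F_m+\sum_ja_{mj}g_j$ works for large $m$. ∎

### A.2 Main Result

Rescaling a coordinate multiplies $L_i$ and $s_i$ by the same factor, so assume $\Sigma=I$. Write $\Pi=\Pi_k$. If $p$ has degree at most $k$ and coefficients $c_\alpha$ in the orthonormal Hermite basis, then
$$s_i(p)^2=\sum_\alpha\alpha_ic_\alpha^2,\qquad|s(p)|^2=\sum_\alpha|\alpha|c_\alpha^2\le k\|p\|^2,\tag{6}$$
where $|\alpha|=\sum_i\alpha_i$.

By hypercontractivity [17, Chapters 9 and 11], every polynomial $r$ of degree at most $k-1$ satisfies $\mathbb Er^4\le\kappa(\mathbb Er^2)^2$ with $\kappa=9^{k-1}$. For $k=2$ the variable $r$ is Gaussian, and we take $\kappa=3$. Set $\lambda=\frac34k\sqrt\kappa$.

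**Claim.** *Every polynomial $p$ of degree at most $k$ equals $\Pi F$ for some $F$ with $L_i(F)\le8k\lambda\,s_i(p)$ for all $i$.*

The constant $8k\lambda$ is $24\sqrt3<42$ when $k=2$ and $\kappa=3$, and is at most $2k^23^k$ in general. So the Claim and Lemma 5 prove both parts of the theorem.

We prove the Claim by induction on the number of nonzero $c_\alpha$ with $\alpha\ne0$. If there are none, take $F=p$. Otherwise write $s=s(p)\ne0$.

**Step 1: Approximate realization.** Let $r$ have degree at most $k$, and apply Lemma 4 to $r$ with $\ell_i=\lambda s_i(r)$. Terms with $s_i(r)=0$ vanish. For the others use $(|t|-a)_+\le t^2/(4a)$. We obtain $f$ with $L_i(f)\le\lambda s_i(r)$ and
$$\|r-f\|^2\le\sum_{i:\,s_i(r)>0}\frac{\mathbb E(\partial_ir)^4}{16\lambda^2s_i(r)^2}\le\frac{|s(r)|^2}{9k^2}.$$
Since $r-\Pi f=\Pi(r-f)$, Eq. (6) gives
$$|s(r-\Pi f)|\le\theta\,|s(r)|,\qquad\theta=\frac1{3\sqrt k}.$$

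**Step 2: Exact realization, with control of most features.** Set $p_0=p$. Let $f_t$ be the function from Step 1 for $p_t$, and put $p_{t+1}=p_t-\Pi f_t$. Then
$$|s(p_t)|\le\theta^t|s|,\qquad\|p_{t+1}\|\le\|p_t-f_t\|\le\theta^t|s|.$$
So $\|f_t\|$ and $L_i(f_t)$ are summable in $t$. As $|f_t(0)|\le\|f_t\|+\sum_iL_i(f_t)$, the series $\Phi=\sum_tf_t$ converges in $L^2$ and locally uniformly. It satisfies $\Pi\Phi=p$ and
$$L_i(\Phi)\le\lambda(s_i+b_i),\qquad b=\sum_{t\ge1}s(p_t),\qquad|b|\le\frac{\theta}{1-\theta}|s|\le\frac{|s|}{2\sqrt k}.$$
Let $\mathcal B=\{i:b_i>s_i\}$. Then
$$\sum_{i\in\mathcal B}s_i^2\le\frac{|s|^2}{4k},\qquad L_i(\Phi)\le2\lambda s_i\quad\text{for }i\notin\mathcal B.\tag{7}$$

**Step 3: Pruning.** We adapt the standard argument that finds a subgraph of large minimum degree. For $S\subseteq[d]$, let $p_S$ consist of the Hermite terms of $p$ with $\operatorname{supp}\alpha\subseteq S$, and let $\mathcal E(S)=|s(p_S)|^2$. By Eq. (6), deleting $i$ from $S$ lowers $\mathcal E$ by at most $k\,s_i(p_S)^2$, which is at most $ks_i^2$.

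Start from $S=[d]$, where $\mathcal E=|s|^2$, and delete the elements of $\mathcal B$. By Eq. (7), this costs at most $|s|^2/4$. Then, as long as some $i\in S$ has $s_i(p_S)^2<s_i^2/(2k)$, delete it. These deletions cost at most $|s|^2/2$ in total.

The final set $S$ is disjoint from $\mathcal B$ and has $\mathcal E(S)\ge|s|^2/4>0$. Thus $p_S$ is nonconstant, and
$$s_i(p_S)^2\ge\frac{s_i^2}{2k}\qquad\text{for all }i\in S.\tag{8}$$

**Step 4: Telescoping.** Let $\Phi_S$ be the Gaussian average of $\Phi$ over the coordinates outside $S$. Averaging keeps exactly the Hermite terms supported in $S$, so $\Pi\Phi_S=p_S$. Also $L_i(\Phi_S)\le2\lambda s_i$ for $i\in S$, and $L_i(\Phi_S)=0$ otherwise.

Put $r=p-p_S$. By Eq. (6), $s_i(r)^2=s_i^2-s_i(p_S)^2$. Hence $s_i(r)=s_i$ for $i\notin S$, while Eq. (8) gives $s_i(r)\le(1-\frac1{4k})s_i$ for $i\in S$. In both cases,
$$L_i(\Phi_S)\le8k\lambda\big(s_i-s_i(r)\big).$$
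The polynomial $r$ has fewer nonconstant Hermite terms than $p$. By induction, $r=\Pi F'$ with $L_i(F')\le8k\lambda s_i(r)$. Then $F=\Phi_S+F'$ proves the Claim. ∎

## B Proof of Theorem 2

**Part (a).** Let $p$ have degree at most two, and write $s_i=s_i(p)$. Each $\partial_ip(\delta)$ is Gaussian, with absolute mean and standard deviation at most $s_i$. For $\lambda>1$, the polyhedron
$$\Omega=\{x:|\partial_ip(x)|\le\lambda s_i\text{ for all }i\}$$
therefore satisfies $\mathbb P(\delta\notin\Omega)\le2de^{-(\lambda-1)^2/2}$. Take $\lambda=C'\sqrt{\log(2d)}$, with $C'$ a large absolute constant.

Since $\Omega$ is convex, Eq. (1) extends $p|_\Omega$ to a function $f$ with $L_i(f)\le\lambda s_i$. The gradient of $p-f$ vanishes almost everywhere on $\Omega$. By Eq. (2) and Hölder's inequality,
$$s_i(p-\Pi_2f)\le\|\partial_i(p-f)\|\le(3^{1/4}+\lambda)\,s_i\;\mathbb P(\delta\notin\Omega)^{1/4}\le s_i/2.$$
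Add a constant to $f$ so that $\mathbb Ef=\mathbb Ep$, and iterate on $p-\Pi_2f$. All later functions and residuals have mean zero, and the bounds on their $L_i$ and $s_i$, respectively, halve at each step. So the residuals tend to zero and the functions sum, in $L^2$ and locally uniformly, to some $F$ with $\Pi_2F=p$ and $L_i(F)\le2\lambda s_i$. Lemma 5 finishes the proof.

**Part (b).** Let $r=\lfloor\log_3d\rfloor$. By comparing volumes, a maximal $1$-separated subset of the unit sphere of $\mathbb R^r$ has at most $3^r$ points. Use these points, with repetitions if needed, as the rows of $U\in\mathbb R^{d\times r}$. Every unit vector has inner product at least $1/2$ with some row, so
$$|a|\le2\|Ua\|_\infty\qquad\text{for all }a\in\mathbb R^r.\tag{9}$$
Put $V=U(U^TU)^{-1}$, and let $Q=I-UV^T$ be the orthogonal projection onto the complement of the range of $U$. Choose $c_U>0$ with $\|Vy\|_1\le c_U|y|$ for all $y$. Define
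$$\tau=2c_U\sqrt r,\qquad\Sigma=VV^T+\tau^2Q,\qquad H=UU^T.$$
Then $\Sigma$ is positive definite and $U^T\Sigma U=I_r$. Hence $H\Sigma H=UU^T$ and $s_i(0,H)=1$.

Suppose $H(f)=H$, and let $L=\max_iL_i(f)$. Replacing $f$ by its even part preserves $H(f)$ and the bounds $L_i\le L$, so assume $f$ is even. Write $\delta=Vy+\tau Qz$, with independent standard Gaussians $y\in\mathbb R^r$ and $z\in\mathbb R^d$. Note that $y=U^T\delta$.

For almost every $y$, the vector $m(y)=\mathbb E_z\nabla f(Vy+\tau Qz)$ is defined and satisfies $\|m(y)\|_\infty\le L$. Gaussian integration by parts in $z$, followed by evenness, gives
$$\tau Qm(y)=\mathbb E_z\big[zf(Vy+\tau Qz)\big]=\mathbb E_z\big[z\big(f(Vy+\tau Qz)-f(\tau Qz)\big)\big].$$
The difference on the right is at most $L\|Vy\|_1$ in absolute value. Testing against unit vectors gives $|Qm(y)|\le c_UL|y|/\tau$.

Let $a(y)=V^Tm(y)$, so that $Ua=m-Qm$. By Eq. (9), $|a(y)|\le2L(1+c_U|y|/\tau)$. On the other hand, Lemma 1 gives $\mathbb E[a(y)y^T]=V^TH\Sigma U=I_r$. Taking traces,
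$$r\le\mathbb E\big[|a(y)|\,|y|\big]\le2L\Big(\sqrt r+\frac{c_Ur}\tau\Big)=3L\sqrt r.\qquad∎$$

## C Proof of Theorem 3

For positive integers $a\le b$, we have $\log\binom{a+b}a\asymp a\log(2b/a)$. This gives the second equivalence in the theorem. It also shows that changing $a$ or $b$ by a constant factor changes $\log\binom{a+b}{a}$ by at most a constant factor.

**Upper bound.** Round each entry of $H(f)$ toward zero to a multiple of $\varepsilon$. By Lemma 2, each row becomes $\varepsilon z$ for an integer vector $z$ with $\sum_j|z_j|\le\sum_jz_j^2\le K$. There are at most $2^{\min(d,K)}\binom{d+K}K\le\binom{d+K}K^2$ such vectors. Store one per row.

**Lower bound.** Put $m=\lfloor d/2\rfloor$ and $J=\lfloor(126\varepsilon)^{-2}\rfloor\ge1$. Let $Z$ be an integer $m\times m$ matrix whose rows and columns all have sums of squares at most $J$. The matrix
$$H_Z=3\varepsilon\begin{pmatrix}0&Z\\Z^T&0\end{pmatrix},$$
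padded with zeros if $d$ is odd, has row norms at most $3\varepsilon\sqrt J\le1/42$. By Theorem 1 with $G=0$, it is the SmoothHess of a network in $\mathcal F$. Distinct $H_Z$ differ by at least $3\varepsilon$ in some entry, so they need distinct encodings. It remains to count them.

- If $J\le m$, let $t=\lfloor m/J\rfloor$. Fill a $J\times J$ array with arbitrary $t\times t$ signed permutation matrices, and pad with zeros. This gives $(2^tt!)^{J^2}\ge(2t)^{tJ^2/2}$ choices, whose logarithm is $\Omega(mJ\log(2m/J))$.
- If $J>m$, allow every integer entry of magnitude at most $\sqrt{J/m}$. The logarithm of the number of choices is $\Omega(m^2\log(2J/m))$.

Since $m\asymp d$ and $J\asymp K$, both cases give the stated bound. ∎

## D Proof of Theorem 4

**From Gaussians to signs.** Let $\varphi$ be the standard normal density. Put $\tau=2\sqrt{\log(2/\varepsilon)}$ and $\psi(t)=\max(-1,\min(1,t/\tau))$.

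Given $\xi\in\{\pm1\}^d$, draw the coordinates $z_j$ independently with densities $(1+\xi_j\psi)\varphi$. To do so, draw a standard normal $t$, keep it with probability $(1+\xi_j\psi(t))/2$, and otherwise negate it. If $\xi$ is uniform, then $z$ is standard Gaussian and $\mathbb E[\xi_j\mid z]=\psi(z_j)$. Define
$$c_{ij}=\mathbb E[\xi_j\,\partial_if(z)]=\mathbb E[\psi(z_j)\,\partial_if(z)].$$
We have
$$\mathbb E(z_j-\tau\psi(z_j))^2=2\int_0^\infty u^2\varphi(u+\tau)\,du\le e^{-\tau^2/2}=\varepsilon^2/4.$$
Write $L_i=L_i(f)$. Lemma 1 gives $|H_{ij}-\tau c_{ij}|\le\varepsilon L_i/2$. It thus suffices to estimate each $c_{ij}$ within $\eta L_i$, where $\eta=\varepsilon/(2\tau)$. The procedure below returns zero on rows with $L_i=0$, so consider rows with $L_i>0$.

**One round.** By Spielman [18], there are an absolute $\beta\in(0,1)$ and a code $\mathsf C:[d]\to\{\pm1\}^m$, with $m=\Theta(\log d)$, that can be encoded, and decoded from $\beta m$ errors, in $O(m)$ time. Add a coordinate $\mathsf C_0(j)=1$. Let $B=2^r$ be the least power of two with $B\ge16/(\beta\eta^2)$.

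Draw independent uniform $a_j\in\{\pm1\}$ and $b_j\in\mathbb F_2^r$ for $j\in[d]$. For $0\le l\le m$ and $t\in\mathbb F_2^r$, set
$$\xi_j^{l,t}=a_j\,\mathsf C_l(j)\,(-1)^{\langle b_j,t\rangle}.$$
Draw $z^{l,t}$ from $\xi^{l,t}$ with fresh randomness, and query the gradient there. Fast Walsh–Hadamard transforms then give, for all $i$, $l$ and $b\in\mathbb F_2^r$,
$$Y_{il}(b)=\frac1B\sum_t(-1)^{\langle b,t\rangle}\,\partial_if(z^{l,t}).$$
For each $i$ and $b$, decode the word $\big(\operatorname{sign}(Y_{i0}(b)Y_{il}(b))\big)_{l=1}^m$, stopping the decoder after its time bound. If it returns an index $j$, record $(i,j)$ as a candidate.

**Analysis of a round.** For fixed $l$, the vectors $\xi^{l,t}$ are uniform and pairwise independent. Hence
$$a_j\mathsf C_l(j)\,Y_{il}(b_j)=\frac1B\sum_t\xi_j^{l,t}\,\partial_if(z^{l,t})$$
has mean $c_{ij}$ and variance at most $L_i^2/B$. By Chebyshev's inequality, it deviates from $c_{ij}$ by $\eta L_i$ or more with probability at most $\beta/16$.

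Call the round *good* for $(i,j)$ if no such deviation occurs at $l=0$ and at most $\beta m$ occur among $l=1,\dots,m$. By Markov's inequality, a round is good with probability at least $7/8$. If the round is good and $|c_{ij}|\ge\eta L_i$, then the word at $b_j$ differs from $\mathsf C(j)$ in at most $\beta m$ places. So $(i,j)$ becomes a candidate.

**Output.** Run an odd number $R=O(\log(d/\gamma))$ of independent rounds. For each candidate, let $\hat H_{ij}$ be $\tau$ times the median of $a_jY_{i0}(b_j)$ over all rounds. Set the other entries to zero.

By Hoeffding's inequality and a union bound, with probability at least $1-\gamma$ every pair has a majority of good rounds. On this event every median is within $\eta L_i$ of $c_{ij}$, and every non-candidate has $|c_{ij}|<\eta L_i$. This proves the error bound.

**Cost.** There are $n=RB(m+1)$ calls, with $B=O(\varepsilon^{-2}\log(1/\varepsilon))$. Sampling, transforms and decoding take $O(nd\log B)$ operations. There are at most $dRB$ candidates, and their medians take $O(dR^2B)=O(nd\log(2/\gamma))$ operations. ∎

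## E Proof of Theorem 5

We use Bakhvalov's method of disjoint bumps with random signs [19], on many blocks of features at once.

**Parameters.** Let $g$ be the largest power of two with $11^g\le\sqrt d$. Let $N=2^r$ be the largest power of two with $N\le g/(40000\varepsilon^2)$. Since $\varepsilon\le1/300$, we have $N\ge2g$. For large $C$, the assumption on $d$ gives $2+4r^3\le\sqrt d$. So there is room for $M=11^g$ disjoint blocks of $2+4r^3$ features.

**Construction.** In a block, call two features $u,v$, and split the rest into $r$ groups of size $4r^2$, with sums $S_1,\dots,S_r$. For $\omega\in\{\pm1\}^r$ put
$$\phi_\omega=\mathrm{ReLU}\big(\min(u,v,\omega_1S_1,\dots,\omega_rS_r)\big).$$
Let $f$ be the sum of these functions over all blocks and all $\omega$, each multiplied by an independent uniform sign. Within a block the sets $\{\phi_\omega>0\}$ are disjoint, so $f\in\mathcal F$.

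By symmetry, $\mathbb E[uv\,\phi_\omega]=\mu/N$, where
$$\mu=\mathbb E\big[uv\;\mathrm{ReLU}(\min(u,v,|S_1|,\dots,|S_r|))\big].$$
Each $S_a$ has standard deviation $2r$, so $\mathbb P(|S_a|<1)\le0.4/r$. The integrand is nonnegative, and therefore $\mu\ge0.6\,\mathbb P(u\ge1)^2>1/70$. The entry $H_{uv}(f)=\mathbb E[uvf]$ equals $\mu/N$ times the sum of the block's $N$ signs.

**What the calls reveal.** The response to a call depends on at most one sign per block, and the query point determines which one. Suppose the algorithm makes at most $N/2$ calls. Give it those signs, and then reveal more until exactly $N/2$ remain hidden in each block.

Condition on the algorithm's randomness and everything revealed. The hidden sums $T_1,\dots,T_M$ are independent, each a sum of $N/2$ uniform signs. For the output to be $\varepsilon$-accurate, each must lie in a specified closed interval of half-length $t=\varepsilon N/\mu$. Such an interval misses either $(t,\infty)$ or $(-\infty,-t)$. So each block fails with probability at least $\mathbb P(T_1>t)$.

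**Anticoncentration.** Split the hidden signs of a block into $g$ groups of size $w=N/(2g)$. By the Paley–Zygmund inequality and symmetry, each group sum is at least $\sqrt w/2$ with probability at least $3/32>1/11$. Hence
$$\mathbb P\big(T_1\ge\sqrt{gN/8}\big)\ge11^{-g}.$$
The choice of $N$ gives $t^2<4900\varepsilon^2N^2<gN/8$. The success probability, averaged over $f$, is therefore at most $(1-11^{-g})^M\le1/e<1/2$.

A successful algorithm must thus make more than $N/2\ge g/(160000\varepsilon^2)$ calls. Since $g\asymp\log d$, the theorem follows. ∎
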